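# GLOBAL NEWTON METHODS FOR HOMEOMORPHISMS WITH SINGULAR JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the cost of a randomized Newton continuation method for $g(u)=0$, where $g$ is a homeomorphism of $\mathbb R^n$ with a Lipschitz Jacobian and a Hölder continuous inverse. The Jacobian may be singular. Normalize the initial residual and let $K$ be a known bound for both constants. For Hölder exponent $1/2$, residual $\varepsilon$ is reached from any initial guess in $K^{O(\log n)}\log(2/\varepsilon)$ expected evaluations. For each fixed smaller exponent the cost is subexponential in $n$, provided that $K$, $1/\varepsilon$ and the inverse Jacobian at the initial guess are polynomially bounded. For this method, the order $\log n$ in the first bound is optimal, and the second bound cannot be made quasi-polynomial. Damped Newton methods that reduce the Euclidean residual can fail on these problems already for $n=2$.

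**AMS subject classifications.** 65H10, 65H20, 65Y20

## 1. Introduction.

Consider the nonlinear system

$$g(u)=0, \tag{1.1}$$

where $g$ is a continuously differentiable homeomorphism of $\mathbb R^n$, $n\ge2$. Bank and Rose [3] take this as their model of a well-posed process: every input has one solution, which depends continuously on the input. They prove global convergence of damped iterations such as

$$u_{k+1}=u_k-t_k\,g'(u_k)^{-1}g(u_k),\qquad 0<t_k\le1, \tag{1.2}$$

with $t_k$ chosen to reduce the residual. Their proof uses a Lipschitz Jacobian, and it also uses the invertibility of that Jacobian on a level set. Invertibility does not follow from well-posedness, as $g(u)=\|u\|u$ shows.

We ask whether well-posedness itself controls the cost of Newton's method. We keep the Lipschitz Jacobian and replace invertibility by

$$\|g^{-1}(y)-g^{-1}(y')\|\le K\|y-y'\|^\theta . \tag{1.3}$$

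If $\theta>1/2$, the Jacobian is automatically invertible and [3] applies (Remark R1). At $\theta=1/2$, every iteration (1.2) that reduces the Euclidean residual can fail on an open set of initial guesses (Section 4.1). We therefore apply Newton steps along the preimage of a random curve joining $g(u_0)$ to $0$.

Put $\beta_0=(1-2\theta)/(1-\theta)$, so that $\beta_0<1$ for every $\theta>0$. When $\|g(u_0)\|\le1$ and $K$, the Lipschitz constant, $1/\varepsilon$ and $\|g'(u_0)^{-1}\|$ are polynomial in $n$, our results for this method are as follows.

| Exponent | Expected steps, at most | Steps on examples, at least |
|---|---|---|
| $\theta=1/2$ | $n^{O(\log n)}$ | $n^{\log_2 n}/24$ |
| $0<\theta<1/2$ | $\exp(n^{\beta_0+o(1)})$ | $\exp(n^{\beta_0/3})$ |

The lower bounds hold with probability at least $3/4$ when $n$ is a large power of two. If $\theta=1/2$ and the constants stay bounded as $n$ grows, the cost is polynomial in $n$ and $\log(1/\varepsilon)$.

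Following a Newton curve through singular points goes back to Branin and to Smale [13]. Almost sure success under smoothness and boundary or growth conditions was established by Chow, Mallet-Paret and Yorke [5] and by Hirsch and Smale [7]. Our step is the usual pseudoinverse predictor-corrector step [1]. Estimating its cost through the conditioning of the curve, and averaging by integral geometry, follows Renegar [10] and Shub and Smale [11].

The issue here is the dependence on $n$. Polynomial bounds are known for random complex polynomial systems [11], and when a bound on the conditioning along the curve is assumed, as in [4]. Dimension-free bounds for Gauss–Newton methods are given by Yudin and Gasnikov [15] under nondegeneracy, Polyak–Łojasiewicz or convexity hypotheses. For general smooth fixed point problems, the smoothed bounds of Attias et al. [2] are exponential in $n$. We know of no earlier subexponential bound under (1.3) and a Lipschitz Jacobian.

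The analysis rests on a comparison of volumes. Suppose that $m$ singular values of $g'$ lie below $\tau$. Holding the other $n-m$ components of $g$ fixed leaves an $m$-dimensional surface, which is a Lipschitz graph at a scale comparable to $\tau$. By (1.3) its image cannot be too small. Hence the product of those $m$ singular values cannot be too small on average. Similar slicing appears in Yomdin's quantitative Sard theory [14]. A single threshold $\tau$ loses a factor exponential in $m$. The new step is to combine all thresholds through a differential inequality.

Section 2 proves this estimate. Section 3 states the algorithm and bounds its cost. Section 4 gives the examples, and Section 5 records the limits of the results.

## 2. Well-Posedness and Conditioning.

Vector norms are Euclidean and matrix norms are spectral. Write $f=g^{-1}$ and

$$S_0=\{u:\|g(u)\|\le2\},\qquad S_1=\{u:\operatorname{dist}(u,S_0)\le1\}.$$

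We scale $g$ so that $\|g(u_0)\|\le1$. For the scaled map we make two assumptions, with $K\ge12$ and, except in Remark R1, $0<\theta\le1/2$.

*Assumption A1:* $\|g'(u)-g'(v)\|\le K\|u-v\|$ for $u,v\in S_1$.

*Assumption A2:* $\|u-v\|\le K\|g(u)-g(v)\|^\theta$ for $u,v\in S_0$.

Let $\sigma_1(u)\le\dots\le\sigma_n(u)$ be the singular values of $g'(u)$. Each is $K$-Lipschitz on $S_1$. For $0<\tau\le1$ define

$$W_\tau=\prod_i(\sigma_i^2+\tau^2)^{1/2},\qquad d_\tau=\sum_i\frac{\tau^2}{\sigma_i^2+\tau^2},\qquad N_\tau=\#\{i:\sigma_i\le2\tau\}. \tag{2.1}$$

Thus $W_\tau$ is a regularized determinant, and $d_\tau=\partial\log W_\tau/\partial\log\tau$ is a smooth count of the small singular values.

We will use the following factorization twice. Let $\bar u\in S_0$ satisfy $\sigma_i(\bar u)\ge\tau$ for $i>m$. Choose orthonormal coordinates in the domain and range that diagonalize $g'(\bar u)$, placing the $m$ smallest singular values in the second block. Empty blocks are omitted and have determinant one. For $\|u-\bar u\|\le\tau/(4K)$, the blocks $G_{ij}$ of $g'(u)$ satisfy

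$$\|G_{11}^{-1}\|\le\frac4{3\tau},\qquad \|G_{12}\|,\ \|G_{21}\|\le K\|u-\bar u\|\le\frac\tau4 .$$

With $\Sigma=G_{22}-G_{21}G_{11}^{-1}G_{12}$,

$$g'(u)=\begin{pmatrix}I&0\\G_{21}G_{11}^{-1}&I\end{pmatrix}\begin{pmatrix}G_{11}&0\\0&\Sigma\end{pmatrix}\begin{pmatrix}I&G_{11}^{-1}G_{12}\\0&I\end{pmatrix}. \tag{2.2}$$

The outer factors have inverses of norm at most $4/3$. Therefore

$$\sigma_i(u)\ge\tfrac9{16}\,\sigma_i\big(\operatorname{diag}(G_{11},\Sigma)\big),\qquad 1\le i\le n. \tag{2.3}$$

Let $\varphi_\nu$ be the centered Gaussian density with covariance $\nu^2I$. Put

$$\eta=\frac12\Big(\frac{\tau}{8K^2}\Big)^{1/\theta},\qquad |w|_u=\big\|\tau\,(\tau^2I+g'(u)g'(u)^T)^{-1/2}w\big\|. \tag{2.4}$$

Note that $\eta\le\tau^2/(128K^4)$.

**Proposition 2.1.** *Assume A1–A2 and let $\|y\|\le3/2$. Let $U_y$ be the closed ball of radius $\tau/(4K)$ about $f(y)$, and let $m=m(y)$ be the number of $i$ with $\sigma_i(f(y))\le\tau$. Then*

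*(i) if $\|g(u)\|\le1$ and $|y-g(u)|_u\le\eta$, then $u\in U_y$;*

*(ii) for every $\nu>0$,*

$$\int_{U_y}W_\tau\,e^{-5d_\tau}\,\varphi_\nu(g(u)-y)\,du\le\Big(\frac{\tau^2}{\nu\sqrt m}\Big)^m, \tag{2.5}$$

*where the right side is $1$ if $m=0$.*

*Proof.* For (i), set $J=g'(u)$, $w=y-g(u)$ and $x=J^T(\tau^2I+JJ^T)^{-1}w$. The singular value decomposition gives $\|x\|\le\eta/\tau$ and $\|Jx-w\|\le\eta$. By A1,

$$\|g(u+x)-y\|\le\eta+\frac{K\eta^2}{2\tau^2}\le2\eta .$$

In particular $u+x\in S_0$, and A2 gives

$$\|u-f(y)\|\le\eta/\tau+K(2\eta)^\theta\le\tau/(4K).$$

For (ii), use (2.2) with $\bar u=f(y)$. On $U_y$ we have $\|\Sigma\|\le5\tau/4+\tau/12=4\tau/3$. The singular values of $G_{11}$ exceed $16\tau/27$. If $\Sigma$ is invertible, (2.3) therefore gives

$$\prod_{i=1}^n\max\Big\{1,\frac\tau{3\sigma_i}\Big\}\le\prod_{i=1}^m\max\Big\{1,\frac{16\tau}{27\sigma_i(\Sigma)}\Big\}\le\frac{(4\tau/3)^m}{|\det\Sigma|}.$$

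Multiplying by $|\det g'|=|\det G_{11}||\det\Sigma|$ yields

$$\prod_i\max\{\sigma_i,\tau/3\}\le(4\tau/3)^m|\det G_{11}|. \tag{2.6}$$

Approximating $\Sigma$ in (2.2) extends (2.6) to singular $\Sigma$. Next, for every $\sigma\ge0$,

$$(\sigma^2+\tau^2)^{1/2}\le\max\{\sigma,\tau/3\}\exp\frac{5\tau^2}{\sigma^2+\tau^2}.$$

For $\sigma\ge\tau/3$ this follows from $\log(1+x)\le x$, and for $\sigma<\tau/3$ from $\sqrt{10}<e^{9/2}$. So $W_\tau e^{-5d_\tau}$ is at most the right side of (2.6).

Fix the second block of $u$. On the resulting convex slice of $U_y$, the first block of $g$ is injective, because $\|G_{11}(\bar u)^{-1}G_{11}(u)-I\|\le1/4$. A change of variables bounds the integral of $|\det G_{11}|\,\varphi_\nu(g-y)$ over the slice by $(2\pi\nu^2)^{-m/2}$. The second block ranges over a ball of volume at most $(2\pi e/m)^{m/2}(\tau/(4K))^m$. Multiplying these bounds proves (2.5). □

We next average the local estimate.

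**Proposition 2.2.** *Assume A1–A2. Let $B$ be a ball of radius $s$ contained in the closed unit ball. Suppose $\eta n^{3/2}\le s$, and put $\Lambda=2\tau^2/\eta$. Then*

$$\int_{f(B)}W_\tau\,\Lambda^{-N_\tau}e^{-6d_\tau}\,du\le14n^2\operatorname{vol}B. \tag{2.7}$$

*Proof.* For integers $0\le N\le n$ and $1\le D\le n$, let $E$ be the set of $u\in f(B)$ with $N_\tau=N$ and $\lceil d_\tau\rceil=D$. Take $\nu=\eta/(2\sqrt D)$.

Fix $u\in E$ and let $w$ have density $\varphi_\nu$. The means of $|w|_u^2$ and $\|w\|^2$ are $\nu^2d_\tau\le\eta^2/4$ and $\nu^2n\le n\eta^2/4$. With probability at least $1/2$, therefore, both $|w|_u\le\eta$ and $\|w\|\le\eta\sqrt n$.

In that event $y=g(u)+w$ lies in the ball $B'$ concentric with $B$ and of radius $s(1+1/n)$. In particular $\|y\|\le3/2$, so $u\in U_y$ by Proposition 2.1(i). The singular values at $u$ and $f(y)$ then differ by at most $\tau/4$, whence $m(y)\le N$.

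Fubini's theorem and (2.5) now give

$$\begin{aligned}\int_E W_\tau e^{-5d_\tau}\,du&\le2\int_{\{y\in B':\,m(y)\le N\}}\int_{U_y}W_\tau e^{-5d_\tau}\varphi_\nu(g(u)-y)\,du\,dy\\&\le2e\operatorname{vol}B\ \max_{m\le N}\Lambda^m(D/m)^{m/2}\\&\le2e\,\Lambda^Ne^{D/2}\operatorname{vol}B .\end{aligned}$$

Since $D\le d_\tau+1$ on $E$, the contribution of $E$ to (2.7) is at most $2e^{3/2}\operatorname{vol}B$. Summing over the $n(n+1)$ pairs $(N,D)$ completes the proof. □

The cost of the algorithm will depend on

$$P_\lambda(u)=(\sigma_1+\lambda)(\sigma_2+\lambda)\,\sigma_3\cdots\sigma_n . \tag{2.8}$$

Observe that $\int_{f(B)}P_0\,du=\operatorname{vol}B$. The following theorem bounds the effect of enlarging the two smallest factors.

**Theorem 2.3.** *Assume A1–A2. For a ball $B$ of radius $s$ contained in the closed unit ball, put*

$$Q(B)=\frac1{\operatorname{vol}B}\int_{f(B)}P_{\sqrt s}\,du .$$

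*(i) If $\theta=1/2$, then $Q(B)\le K^{c\log n}$ with an absolute constant $c$.*

*(ii) If $\theta<1/2$ and $\beta>\beta_0$, then $Q(B)\le(nK/s)^{cn^\beta}$ with $c=c(\theta,\beta)$.*

*Proof.* For fixed $u$ let $M(t)=\log W_{e^{-t}}(u)$. Then $M'(t)=-d_{e^{-t}}\in[-n,0]$, and $M$ is convex. Fix $h\ge0$ and take $\tau=e^{-t-h}$. We have

$$\log W_\tau\ge M(t)+hM'(t),\qquad d_\tau\le-M'(t),\qquad N_\tau\le-(1+4e^{-2h})M'(t),$$

and

$$\log\Lambda=(1/\theta-2)(t+h)+\log4+\theta^{-1}\log(8K^2).$$

Consequently the integrand of (2.7) is at least $e^{X(t)}$, where

$$X(t)=M(t)+C(t)M'(t),\qquad C(t)=\mu t+\ell,\qquad \mu=(1+4e^{-2h})(1/\theta-2),$$

and $\ell=c_1(\theta,h)\log K>0$. The hypothesis of Proposition 2.2 holds for $t\ge t_0=\theta\log(n^{3/2}/s)$. Thus

$$\int_{f(B)}e^{X(t)}\,du\le14n^2\operatorname{vol}B\qquad(t\ge t_0). \tag{2.9}$$

Let $R(t)=\exp\int_{t_0}^t dx/C(x)$. Then $(RM)'=R'X$ and $M(t_0)\le X(t_0)+nC(t_0)$. For $T\ge t_0$ it follows that

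$$M(T)\le\frac{nC(t_0)}{R(T)}+\frac1{R(T)}\Big\{X(t_0)+\int_{t_0}^TX(t)R'(t)\,dt\Big\}.$$

The last term is the mean of $X$ under a probability measure that does not depend on $u$. Jensen's inequality and (2.9) give

$$\int_{f(B)}W_{e^{-T}}\,du\le14n^2\exp\Big(\frac{nC(t_0)}{R(T)}\Big)\operatorname{vol}B .$$

Since $P_{\sqrt s}\le2\max\{1,se^{2T}\}W_{e^{-T}}$, we conclude that

$$Q(B)\le28n^2\max\{1,se^{2T}\}\exp\frac{nC(t_0)}{R(T)} . \tag{2.10}$$

For (i), take $h=0$ and $T=t_0+\ell\log n$. Then $\mu=0$, $R(T)=n$ and $se^{2T}=n^{3/2+2\ell}$. The right side of (2.10) is $28n^{7/2+2\ell}e^\ell$.

For (ii), note that $\mu/(1+\mu)\to\beta_0$ as $h\to\infty$. Fix $h$ so that $\beta'=\mu/(1+\mu)\le\beta$, and define $T$ by $C(T)=n^{\beta'}C(t_0)$. Then $R(T)=n^{\beta'/\mu}=n^{1-\beta'}$. Both $T$ and $nC(t_0)/R(T)$ are $O(n^\beta\log(nK/s))$, as required. □

*Remark R1:* Suppose A2 holds with $\theta>1/2$. Let $\|g(u)\|\le1$, and let $\|g'(u)v\|\le\sigma$ for a unit vector $v$ and some $\sigma\in(0,1]$. A step of length $\sigma/K$ along $v$ changes $g$ by at most $\sigma^2$, so $\sigma/K\le K\sigma^{2\theta}$. Hence $g'(u)$ is invertible and $\|g'(u)^{-1}\|\le K^{2/(2\theta-1)}$. This is the setting of [3].

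*Remark R2:* At $\theta=1/2$ there is no such restriction on the rank. The map $g(u)=\|u\|u$ satisfies A1–A2 with $K$ independent of $n$, and $g'(0)=0$.

## 3. Algorithm.

Suppose first that $g'(u_0)$ is invertible, and write $g_0=g(u_0)$. For a vector $b$ with $\|b\|\le1$, define

$$y(\lambda)=\lambda^2\{g_0+(1-\lambda)b\},\qquad H(z)=g(u)-y(\lambda),\qquad z=(u,\lambda). \tag{3.1}$$

The zero set $\Gamma$ of $H$ has exactly one point for each $\lambda$. It passes through $u_0$ at $\lambda=1$ and through the root at $\lambda=0$. On $[0,1]$ we have $\|y\|\le1$ and $\|y'\|\le4\lambda$. On $[0,2]$ we have $\|y''\|\le12$, so the $n\times(n+1)$ matrix $H'$ is $K$-Lipschitz on $S_1\times[0,2]$.

Let $\hat\sigma_1\le\dots\le\hat\sigma_n$ be the singular values of $H'$. The step length is governed by the 1-Lipschitz function

$$\rho(z)=\min\{\hat\sigma_1(z),\lambda\}/K. \tag{3.2}$$

A superscript $+$ denotes the pseudoinverse.

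**Algorithm Path**

(1) input $u_0$, $K$, $\varepsilon\in(0,1]$; draw $b$ uniformly from the unit ball

(2) $z_0\leftarrow(u_0,1)$, $k\leftarrow0$

(3) if $\|g(u_k)\|\le\varepsilon$, return $u_k$

(4) compute the unit null vector $v_k$ of $H'(z_k)$, with negative last component if $k=0$ and with $v_k^Tv_{k-1}>0$ otherwise

(5) $z_{k+1}\leftarrow z_k-H'(z_k)^+H(z_k)+\rho(z_k)v_k/10$

(6) $k\leftarrow k+1$; go to (3)

Each step uses one value of $g$, one Jacobian and one singular value decomposition. The exponent $\theta$ is not needed, and $\|g(u_k)\|$ is allowed to increase.

**Proposition 3.1.** *Assume A1, $\|g_0\|\le1$, and that $g'(u_0)$ is invertible. For every $b$, Algorithm Path is well defined. Its number of steps $N$, possibly infinite, satisfies*

$$N\le15\int_{\Gamma_\varepsilon}\frac{d\mathcal H^1}{\rho},\qquad \Gamma_\varepsilon=\{z\in\Gamma:\sqrt\varepsilon/2\le\lambda\le1,\ \rho>0\}, \tag{3.3}$$

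*where $\mathcal H^1$ is length measure.*

*Proof.* Write $\rho_k=\rho(z_k)$. We show by induction that

$$\rho_k>0,\qquad\lambda_k\le1.1,\qquad\|H(z_k)\|\le K\rho_k^2/100. \tag{3.4}$$

This holds for $k=0$. It implies $u_k\in S_0$, so the Lipschitz bound on $H'$ is available within distance $\rho_k$ of $z_k$.

Consider the cylinder of points $z_k+\xi v_k+x$ with $|\xi|\le\rho_k/5$, $x\perp v_k$ and $\|x\|\le\rho_k/20$. It lies within distance $0.21\rho_k$ of $z_k$. Since $\|H'(z_k)^+\|\le1/(K\rho_k)$, the map

$$x\mapsto x-H'(z_k)^+H(z_k+\xi v_k+x)$$

has Lipschitz constant at most $0.21$. Its values have norm at most

$$\frac{\rho_k}{100}+\frac{\xi^2+\|x\|^2}{2\rho_k}<\frac{\rho_k}{20}. \tag{3.5}$$

By the contraction principle and the implicit function theorem, $\Gamma$ meets the cylinder in a single $C^1$ arc $\gamma_k(\xi)$. A unit tangent $w$ satisfies $\|H'(z_k)w\|\le0.21K\rho_k$, so $\gamma_k'$ makes an angle less than $15^\circ$ with $v_k$. By (3.5), the point $p_k=\gamma_k(0)$ lies within $0.012\rho_k$ of $z_k$.

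Since $\lambda$ is injective on $\Gamma$, it is strictly monotone along $\gamma_k$. We include in the induction that it decreases and that $\lambda(p_k)\le1$. Both hold for $k=0$.

The step in line (5) has length at most $0.101\rho_k$ and solves the linearized equation. Hence

$$0.899\rho_k\le\rho_{k+1}\le1.101\rho_k,\qquad\|H(z_{k+1})\|\le\tfrac K2(0.101\rho_k)^2\le K\rho_{k+1}^2/100 .$$

Also $\lambda(p_k)\le1$ and $\rho_k\le\lambda_k/12$ imply $\lambda_{k+1}\le1.1$. Thus (3.4) persists.

The point $p_{k+1}$ does not depend on the sign of $v_{k+1}$, and it lies within $0.014\rho_k$ of $z_{k+1}$. Therefore $p_{k+1}=\gamma_k(\xi)$ with

$$0.086\rho_k\le\xi\le0.114\rho_k. \tag{3.6}$$

Near this point the two arcs coincide, and their tangent line is within $15^\circ$ of the lines spanned by $v_k$ and $v_{k+1}$. So the sign rule in line (4) is well defined and gives both arcs the same orientation. This completes the induction.

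The arcs from $p_k$ to $p_{k+1}$ do not overlap. Each contributes at least $0.086/1.21>1/15$ to the integral of $1/\rho$. Finally, a step is taken only if $\varepsilon<\|g(u_k)\|\le3\lambda_k^2$. On the corresponding arc, $\lambda\ge\lambda_k-0.21\rho_k>\sqrt\varepsilon/2$. □

Combining this with Section 2 gives the main result.

**Theorem 3.2.** *Assume A1–A2, $\|g_0\|\le1$ and $\delta=\min\{1,\sigma_1(u_0)\}>0$. With probability one, Algorithm Path returns a point with $\|g(u)\|\le\varepsilon$. Moreover,*

*(i) if $\theta=1/2$, then, with an absolute constant $c$,*

$$\mathbb EN\le K^{c\log n}\log\frac2{\varepsilon\delta};$$

*(ii) if $\theta<1/2$ and $\beta>(1-2\theta)/(1-\theta)$, then, with $c=c(\theta,\beta)$,*

$$\mathbb EN\le\Big(\frac{nK}{\varepsilon\delta}\Big)^{cn^\beta}.$$

*Proof.* Let $w_j$ be the components of $y'(\lambda)$ in the left singular basis of $g'(u)$. Then

$$\prod_i(x+\hat\sigma_i^2)=\prod_i(x+\sigma_i^2)+\sum_jw_j^2\prod_{i\ne j}(x+\sigma_i^2).$$

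Compare the constant and linear coefficients and use $\|w\|\le4\lambda$. This gives

$$\hat\sigma_1\cdots\hat\sigma_n\le(\sigma_1+4\lambda)\sigma_2\cdots\sigma_n,\qquad\hat\sigma_2\cdots\hat\sigma_n\le\sqrt n\,(\sigma_2+4\lambda)\sigma_3\cdots\sigma_n .$$

Hence, where $\rho>0$ and $\lambda\le1$,

$$\frac{\hat\sigma_1\cdots\hat\sigma_n}{\rho}\le\frac{8K\sqrt n}{\lambda}P_\lambda(u). \tag{3.7}$$

Put $\omega=\frac14(\delta/(2K^2))^{1/\theta}$. For $1-\omega\le\lambda\le1$ we have $\|y(\lambda)-g_0\|\le4\omega$, so A1–A2 give $\sigma_1\ge\delta/2$ on this part of $\Gamma$. There the length element is $\prod_i(\hat\sigma_i/\sigma_i)\,d\lambda$. By (3.7), this part contributes at most $144K\sqrt n\,\omega/\delta^2\le\sqrt n$ to the integral in (3.3).

For the remainder we use the coarea formula [6]. If $\Phi$ is a $C^1$ map from an open subset of $\mathbb R^{n+1}$ to $\mathbb R^n$ and $F\ge0$ is Borel measurable, then

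$$\int_{\mathbb R^n}\int_{\Phi^{-1}(b)}F\,d\mathcal H^1\,db=\int F\,\det(\Phi'\Phi'^T)^{1/2}\,dz .$$

Take $s(\lambda)=\lambda^2(1-\lambda)$ and $\Phi(u,\lambda)=(g(u)-\lambda^2g_0)/s(\lambda)$ for $0<\lambda<1$. The fibers of $\Phi$ are the curves $\Gamma$, and $\Phi'=H'/s$ with $b=\Phi(u,\lambda)$. The condition $\|b\|\le1$ says that $g(u)$ lies in the ball $B_\lambda$ of radius $s(\lambda)$ about $\lambda^2g_0$. This ball is contained in the closed unit ball.

Apply the formula with $F=1/\rho$ on the set where $\|\Phi\|\le1$, $\rho>0$ and $\sqrt\varepsilon/2\le\lambda\le1-\omega$, and $F=0$ elsewhere. Using (3.3), (3.7) and $P_\lambda\le P_{\sqrt s}/(1-\lambda)$, we obtain

$$\mathbb EN\le15\sqrt n+120K\sqrt n\int_{\sqrt\varepsilon/2}^{1-\omega}\frac{Q(B_\lambda)}{\lambda(1-\lambda)}\,d\lambda. \tag{3.8}$$

On this interval $s\ge\varepsilon\omega/4$, and the integral of $1/(\lambda(1-\lambda))$ is at most $\log(2/(\omega\sqrt\varepsilon))$. Theorem 2.3 gives both bounds. In particular $N$ is almost surely finite. □

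In case (i) the dependence on $\delta$ is logarithmic, so even an exponentially small $\delta$ is acceptable. This lets us remove the condition on the initial Jacobian.

**Theorem 3.3.** *Assume A1–A2 with $\theta=1/2$. From any point with residual at most $1/2$, one can find a point $u_0$ with*

$$\|g(u_0)\|\le1,\qquad\sigma_1(u_0)\ge(64K^6)^{-n}$$

*deterministically in $O(nK^3)$ evaluations. Residual $\varepsilon$ is then reached in a total of $K^{O(\log n)}\log(2/\varepsilon)$ expected evaluations.*

*Proof.* We perform stages $m=n,n-1,\dots,1$, starting with $\tau=1$. Stage $m$ begins at a point $\bar u$ with $\sigma_i(\bar u)\ge\tau$ for $i>m$. Put

$$r=\frac{\tau}{8K^4},\qquad\tau'=\frac r{8K^2}=\frac{\tau}{64K^6}.$$

We find a point with $\sigma_m\ge\tau'$, and then replace $\tau$ by $\tau'$.

If $\bar u$ qualifies, keep it. Otherwise let $v$ be a unit right singular vector for $\sigma_1(\bar u)$. Along the segment from $\bar u$ to $\bar u+rv$, the value of $g$ changes by at most $\tau'r+Kr^2/2\le\tau/4$. Summed over all stages, these changes are less than $1/2$.

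We claim that $\sigma_m>2\tau'$ somewhere on the segment. If not, (2.3) gives $\|\Sigma\|\le4\tau'$ throughout, so $\|G_{22}\|\le4\tau'+4K^2r^2/(3\tau)$. The two blocks of $w=g(\bar u+rv)-g(\bar u)$ then satisfy

$$\|w_1\|\le\frac{Kr^2}2,\qquad\|w_2\|\le\frac{2r^2}{3K^2}.$$

Let $x=(G_{11}(\bar u)^{-1}w_1,0)$, so that $\|x\|\le r/(16K^3)$. Then

$$\|g(\bar u+x)-g(\bar u+rv)\|\le\|w_2\|+K\|x\|^2/2<r^2/K^2 .$$

But $x\perp v$, so $\|x-rv\|\ge r$. This contradicts A2 and proves the claim.

Sampling the segment at spacing at most $\tau'/K$ now finds the required point in $O(K^3)$ evaluations. The last assertion follows from Theorem 3.2(i). □

*Remark R3:* Suppose the root $u^*$ is nonsingular, and put $\delta_*=\min\{1,\sigma_1(u^*)\}$. With $\varepsilon=(\delta_*/(4K^2))^{1/\theta}$, the returned point is within $\delta_*/(4K)$ of $u^*$. From there undamped Newton steps converge quadratically, since they satisfy $\|u_{k+1}-u^*\|\le(K/\delta_*)\|u_k-u^*\|^2$.

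## 4. Examples.

The first example shows why Algorithm Path gives up residual reduction. The second shows that the rapid growth with $n$ in Theorem 3.2 really occurs.

### 4.1. Norm-Reducing Damping.

Powell [9] showed that Newton's method with a line search can stall at a singular Jacobian. The same obstruction occurs for the homeomorphism

$$g(x,y)=(x|x|+1,\ y+7x^2). \tag{4.1}$$

Its Jacobian is Lipschitz, and its inverse is Hölder continuous with exponent $1/2$ on bounded sets. Its root $(-1,-7)$ is nonsingular.

**Proposition 4.1.** *For (4.1), let $\Omega$ be the set where $x>0$, $\|g\|\le3$, and the second component of $g$ is at least the first. Every sequence (1.2) that starts in $\Omega$ and has nonincreasing Euclidean residual stays in $\Omega$. In particular, its residual always exceeds $1$.*

*Proof.* Write $g=(p,q)$ at a point of $\Omega$, so that $1<p\le q\le3$. A step with damping $t$ decreases $x$ by $h=tp/(2x)$ and gives $q_+=(1-t)q+7h^2$.

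Suppose $h\ge x$. Then $t\le2h^2$, so $q_+-q\ge h^2$. Also $p-p_+=x^2+(h-x)^2\le h^2$. Consequently

$$\|g_+\|^2-\|g\|^2>2p(p_+-p)+2q(q_+-q)\ge2h^2(q-p)\ge0,$$

which is excluded. Thus $h<x$, and $p_+=(1-t)p+h^2\le q_+$. □

The set $\Omega$ has nonempty interior. The proposition applies in particular to Algorithm Global of [3] with exact Newton directions and the Euclidean norm. Theorem 3.2(i) applies to $g/3$ at every point of $\Omega$.

### 4.2. Long Paths.

The next construction is a chain of scalar equations, in the spirit of the Chebyshev–Rosenbrock example studied by Jarre [8]. A chain in which every link amplifies perturbations is badly posed. We interleave links of small amplitude, which cut off perturbations before they violate A2 while still letting infinitesimal perturbations grow.

**Theorem 4.2.** *Let $0<\theta\le1/2$, let $q\ge2$ and $L\ge1$ be integers, and put*

$$n=q^L,\qquad\kappa=\frac{(q+1)(1-\theta)}{2+(q-3)\theta}\ge1 .$$

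*There is a diffeomorphism $g$ of $\mathbb R^n$ satisfying A1–A2 with $K=128n^{q+2}$, $\|g(0)\|=1$ and $g'(0)=I$, for which the following holds. With $u_0=0$ and $\varepsilon=1/20$, with probability at least $3/4$, both the length of $\Gamma\cap\{1/2\le\lambda\le2/3\}$ and the number of steps of Algorithm Path are at least*

$$\frac1{24}\,n^{(q-1)(1+\kappa+\dots+\kappa^{L-1})}. \tag{4.2}$$

*Proof.* Let

$$\alpha=\frac{1+(q-1)\theta}{2+(q-3)\theta}\in(0,1].$$

Direct calculation gives

$$\kappa=q-\alpha(q-1),\qquad\kappa\theta+(1-2\alpha)(1-\theta)=0. \tag{4.3}$$

Define

$$A_0=1,\qquad a_i=nA_i^{-\alpha},\qquad A_{i+1}=A_i^qa_i^{q-1}=n^{q-1}A_i^\kappa .$$

The $a_i$ decrease from $a_0=n$, and $a_iA_i\ge n$. The quantity (4.2) equals $A_L/24$.

Put $w=1/(16n)$ and $h=1/(4n^2)$. Let $\chi$ be the average of $\operatorname{dist}(\cdot,2\mathbb Z)$ over a centered window of length $w$, minus its value at $0$. Then $\chi(0)=\chi'(0)=0$, the oscillation of $\chi$ is at most $1$, and $\chi'$ is $(2/w)$-Lipschitz. Also $|\chi'|\le1$, with equality at distance more than $w/2$ from $\mathbb Z$.

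For $1\le j<n$, let $i(j)$ be the largest $i$ such that $q^i$ divides $j$. Define $y=g(x)$ by

$$y_0=x_0+1,\qquad y_j=x_j-h\,a_{i(j)}^2\,\chi\Big(\frac{x_{j-1}}{h\,a_{i(j)}}\Big). \tag{4.4}$$

This triangular map is a diffeomorphism with $g(0)=(1,0,\dots,0)^T$ and $g'(0)=I$. Its Jacobian has Lipschitz constant at most $2/(hw)=128n^3$, which proves A1.

*Amplification.* For $l\le j$ let $\pi(l,j)=\prod_{l<k\le j}a_{i(k)}$. Divide the indices $0,\dots,n-1$ into consecutive blocks of length $q^m$. Within one such block,

$$\pi(l,j)\le A_m, \tag{4.5}$$

with equality for the two endpoints. If $l$ is not the first index of the block, then $\pi(l,j)\le A_m/n$.

These statements follow by induction on $m$. A block consists of $q$ smaller blocks joined by $q-1$ factors $a_{m-1}$. An interval crossing $k$ of these joins has product at most

$$A_{m-1}(a_{m-1}A_{m-1})^k\le A_m\,n^{k-(q-1)} .$$

If $l$ is not the first index, then either $k\le q-2$, or the induction hypothesis saves a factor $n$ in the first smaller block.

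*Verification of A2.* Let two values of $g$ differ by $\Delta\in(0,4]$ in norm, and let $e_j$ be the absolute differences of the coordinates of their preimages. By (4.4),

$$e_0\le\Delta,\qquad e_j\le\Delta+\min\{a_{i(j)}e_{j-1},\,a_{i(j)}^2\}.$$

Set $a_L=0$; this number does not occur in (4.4). At the first index of each block of length $q^m$ we have $e_j\le\Delta+a_m^2$. Iterating the first term of the minimum within the block and using (4.5) gives

$$\max_je_j\le nA_m(\Delta+a_m^2),\qquad0\le m\le L. \tag{4.6}$$

Choose the least $m$ with $a_m^2\le\Delta$. If $m=0$, then $\max e_j\le8n\Delta^\theta$. Otherwise apply (4.6) with both $m$ and $m-1$. By (4.3),

$$\max_je_j\le2n(A_m\Delta)^\theta(A_{m-1}a_{m-1}^2)^{1-\theta}=2n^{1+(q-1)\theta+2(1-\theta)}\Delta^\theta\le2n^{q+1}\Delta^\theta .$$

Multiplication by $\sqrt n$ proves A2.

*Length of the curve.* Fix $\lambda\in[1/2,2/3]$. The point $y(\lambda)$ is uniform in a ball of radius $s\ge1/8$. Call $\lambda$ good if $|\chi'|=1$ in every equation of (4.4) at $x=f(y(\lambda))$.

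In equation $j$ this condition fails only when $x_{j-1}$ lies in a periodic set of density $w$ and period at most $1/(4n)$. Along a chord of the ball parallel to the $y_{j-1}$ axis, $x_{j-1}-y_{j-1}$ is constant. A chord of length $l$ therefore meets the failure set in measure at most $w(l+1/(4n))$. The volume of the ball is at least $2s/n$ times that of its central section. So the probability of failure in equation $j$ is at most $w(1+1/(8s))\le2w$.

Thus each $\lambda$ is good with probability at least $7/8$. By Markov's inequality, with probability at least $3/4$ the good values have measure at least $1/12$.

On this interval $y'=2\lambda g(0)+(2\lambda-3\lambda^2)b$ and $|2\lambda-3\lambda^2|\le1/4$. Hence $|y_0'|\ge3/4$ and $\sum_{l\ge1}|y_l'|\le\sqrt n/4$. At a good value, differentiation of (4.4) gives

$$|x_{n-1}'|=\Big|\sum_l\pm\pi(l,n-1)\,y_l'\Big|\ge A_L\Big(\frac34-\frac1{4\sqrt n}\Big)\ge\frac{A_L}2 .$$

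The length is therefore at least $A_L/24$.

Finally, $\|y(\lambda)\|\ge\lambda^2(1-|1-\lambda|)$ and (3.4) show that the algorithm cannot stop unless $\lambda_k<0.4$, in which case $\lambda(p_k)<1/2$. The arcs in the proof of Proposition 3.1 must then cover the part of $\Gamma$ just considered. By (3.6) and the bound on the tangent angle, each has length less than one. □

For $\theta=1/2$ and $q=2$, the bound (4.2) is $n^{\log_2n}/24$, while $K=128n^4$. Hence $\log n$ in Theorem 3.2(i) cannot be replaced by $o(\log n)$.

For $\theta<1/2$, the bound is at least $\exp(n^{\log_q\kappa})$ for large $L$. With $q=2$,

$$\log_2\kappa\ge\kappa-1=\frac{1-2\theta}{2-\theta}\ge\frac{\beta_0}3 .$$

With $q=\lceil1/\theta\rceil$ we have $\kappa\ge q/6$. So the exponent in the lower bound, like $\beta_0$, tends to $1$ as $\theta\to0$.

## 5. Concluding Remarks.

The bounds of Section 3 hold for each fixed map. Only the curve is random, so the map is not perturbed as it is in smoothed analysis [2, 12]. We have assumed exact arithmetic and a known $K$. The constants are large, and no claim of practical efficiency is made.

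Theorem 4.2 is a lower bound for the length of the curve and for Algorithm Path. It is not a lower bound for all algorithms, since (4.4) can be solved by substitution. We do not know whether some other method has cost polynomial in both $n$ and $K$ at $\theta=1/2$. For $\theta<1/2$ we have determined the exponent of $n$ only to within a factor of three, and our upper bound needs an invertible initial Jacobian.
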